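\documentclass[12pt]{article}
\usepackage[margin=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{example}[thm]{Example}
\newtheorem{alg}[thm]{Algorithm}

\renewcommand{\rho}{\varrho}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{{\rm d}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\comp}{comp}
\DeclareMathOperator{\KL}{KL}

\begin{document}

\title{Optimal spectral gap and integration error\\ of slice sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the best spectral gap that can be obtained from uniform draws on the level sets of a density and the density values at those draws. For every density without plateaus, the least number of draws per relaxation time is of order $1+V$, where $V$ is the variance of the log-density. As $V\to\infty$ it is asymptotic to $V/2$. The lower bound covers non-reversible chains. The upper bound needs no convexity or unimodality and, up to a constant, carries over to hybrid slice sampling. For integration, asymptotically $V$ draws per effective sample are necessary, and a single tuning-free method attains this for all targets.
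\end{abstract}

{\bf Classification. Primary: 65C40; Secondary: 60J22, 65C05, 65Y20.}

\section{Introduction}

Let $G\subseteq\R^d$ and let $\rho\colon G\to(0,\infty)$ be measurable with $Z:=\int_G\rho(x)\dd x\in(0,\infty)$. We want to sample from $\pi(\dd x)=Z^{-1}\rho(x)\dd x$. For $t>0$ put
\[
G(t):=\{x\in G\mid\rho(x)\geq t\},\qquad \ell(t):=\lambda_d(G(t)),
\]
where $\lambda_d$ is the Lebesgue measure, and let $U_t$ be the uniform distribution on $G(t)$. We call $\rho$ \emph{admissible} if its level-set function $\ell$ is continuous, that is, if $\rho$ is not constant on any set of positive volume. Simple slice sampling moves from $x$ by choosing $t$ uniformly in $(0,\rho(x))$ and drawing from $U_t$. We denote its kernel by $U_\rho$. For a kernel $P$ with stationary distribution $\pi$ let
\[
\gap_\pi(P):=1-\Vert P\Vert_{L_2^0(\pi)\to L_2^0(\pi)},
\]
where $L^0_2(\pi)$ consists of the centered functions in $L_2(\pi)$.

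Convergence of $U_\rho$ was studied in \cite{MT,RR}. Natarovskii, Rudolf and Sprungk \cite{NRS} showed that its gap depends only on $\ell$. They proved $\gap_\pi(U_\rho)\geq1/(k+1)$ for $\ell$ in a class $\Lambda_k$, whose main requirement is log-concavity of $s\mapsto\ell^{-1}(s^k)$. This was extended to other reference measures and to some heavy-tailed targets in \cite{RS1,Sch}. Comparison theorems \cite{LR,PRSW,QJW} transfer such estimates to hybrid samplers, in which the draw from $U_t$ is replaced by a Markov step; see \cite{RS2} for a recent application.

All these results keep the classical rule for choosing $t$. The expensive operation, however, is the draw from $U_t$, and the classical rule need not make good use of it. For a mixture of two centered Gaussians all level sets are balls, and yet $\gap_\pi(U_\rho)$ can be exponentially small in $d$. Even for a single Gaussian the level performs a slow random walk, which one might hope to accelerate by overrelaxation or momentum. We therefore ask for the best possible use of the draws, among all methods of the following form.

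\begin{alg}[Slice scheme]\label{alg:scheme}
Given $X_n=x$, set $Y_0=x$ and repeat for $i=1,2,\dots$:
\begin{enumerate}
\item Based on $\rho(Y_0),\dots,\rho(Y_{i-1})$ and independent random numbers, either stop and return one of $Y_0,\dots,Y_{i-1}$ as $X_{n+1}$, or choose a level $t_i>0$.
\item Draw $Y_i\sim U_{t_i}$. If $\ell(t_i)=0$, the draw is reported as empty.
\end{enumerate}
\end{alg}

A scheme is a fixed collection of measurable decision rules. It is \emph{valid} if, for every admissible density, it stops almost surely from almost every $x$ and leaves the corresponding distribution invariant. If $P$ is its kernel for the density $\rho$, then $\cost(P)$ denotes the expected number of draws in a transition from $X_n\sim\pi$. Simple slice sampling is valid and has cost one. Define
\[
\comp(\rho):=\inf_{\text{valid schemes}}\frac{\cost(P)}{\gap_\pi(P)},
\]
where the ratio is infinite if the gap vanishes. A valid scheme may be tuned to $\rho$, but it must remain correct when the tuning is wrong. Without this requirement the problem would be trivial, since one draw gives an exact sample if $\ell$ can be trusted.

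The answer is given by the \emph{varentropy} $V$ and a close relative $\sigma^2$,
\[
V:=\Var_\pi(\log\rho),\qquad \sigma^2:=\Var_\pi\big(\log\ell(\rho)\big).
\]
One always has $\sigma\geq1$. Lemma~\ref{lem:var} shows that $V$ and $\sigma$ are finite together and that then $|\sqrt V-\sigma|\leq5+\log\sigma$.

\textbf{First main result (Theorems~\ref{thm:lower} and~\ref{thm:sharp}):}
For every admissible $\rho$ and every $\varepsilon>0$,
\[
\tfrac12\sigma^2\leq\comp(\rho)\leq\big(\tfrac12+\varepsilon\big)\sigma^2+C_\varepsilon\sigma,
\]
where $C_\varepsilon$ depends only on $\varepsilon$. Hence $\comp(\rho)$ lies between two universal multiples of $1+V$, and
\[
\comp(\rho)=\big(\tfrac12+o(1)\big)\Var_\pi(\log\rho)\qquad\text{as }V\to\infty,
\]
uniformly over all densities and dimensions. In particular, a spectral gap at finite cost is possible if and only if $V<\infty$. On $\Lambda_k$ no scheme improves the worst-case bound of \cite{NRS} by more than a factor of about two. For the Gaussian mixture mentioned above, the exponential cost drops to order $d^2$.

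\textbf{Second main result (Theorem~\ref{thm:hybrid}):}
Suppose that only reversible kernels on the level sets are available, each with gap at least $\gamma$. Then $(\sigma+4)^2/\gamma$ kernel steps per relaxation time suffice, and $\sigma^2/(2\gamma)$ are in general necessary.

\textbf{Third main result (Theorem~\ref{thm:int}):}
The schemes behind these upper bounds are tuned by means of $\ell$. For integration the tuning can be learned. There is one estimator that uses $n$ draws and no prior information and has asymptotic mean squared error at most $(\sigma+1)^2\Var_\pi(f)/n$, for all admissible $\rho$ with $V<\infty$ and all bounded $f$. In the local minimax sense no estimator, biased or not, has a constant below $\sigma^2$.

Several ideas that we use are known. The exponential law of log-volume increments underlies nested sampling \cite{HS,Sk}. Reweighting the levels to cross a bottleneck is the principle of multicanonical sampling \cite{BN} and diffusive nested sampling \cite{BPC}. Our weights come from the variance inequality of \cite{CP}; their optimality for diffusions is discussed in \cite{CTZ}. The constant $1/2$ is reached by a block version of quantile overrelaxation \cite{Ne}, which we analyze with the zero-bias transformation \cite{GR}. Our estimator is a dynamic nested sampler \cite{HHHL} with product weights as in \cite{Wa}; see \cite{CR} for an earlier error analysis of nested sampling. The lower bounds are of Cram\'er--Rao type. Related arguments treat estimators based on a Gibbs trajectory \cite{GMW}, stochastic gradient oracles \cite{CBL}, partition functions \cite{Ko} and linear response \cite{DS}. None of these works identifies the optimal gap per draw.

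Section~\ref{sec:lower} bounds the gap of every valid scheme. Section~\ref{sec:upper} constructs schemes that attain the bound and gives examples. Section~\ref{sec:int} treats integration.

\section{Upper bound of the spectral gap}\label{sec:lower}

Fix an admissible $\rho$ and let $t_{\max}:=\sup\{t\mid\ell(t)>0\}$. Define the \emph{depth} of a level and of a point by
\[
w(t):=-\log\ell(t),\qquad u(x):=w(\rho(x)),
\]
so that $\sigma^2=\Var_\pi(u)$. On $(0,t_{\max})$ the function $w$ is continuous and non-decreasing, and it tends to $\infty$ at $t_{\max}$. For $v>w(0+)$ let $t(v)$ be the smallest $t$ with $w(t)=v$. Then $\{u\geq v\}=G(t(v))$. By the probability integral transform,
\begin{equation}\label{eq:exp}
Y\sim U_t\quad\Longrightarrow\quad u(Y)-w(t)\text{ is standard exponential}.
\end{equation}
Thus $u$ maps $e^{u(x)}\dd x$ to the Lebesgue measure on $(w(0+),\infty)$. For bounded $g$ we write $\bar g(v)$ for the conditional mean of $g$ given $u=v$ under $\lambda_d$.

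Let $(X,T)$ be uniformly distributed on $\{(x,t)\mid0<t<\rho(x)\}$ and put $W:=w(T)$. Then $X\sim\pi$, the level $T$ has density $\ell/Z$, and given $T$ the point $X$ has law $U_T$. By \eqref{eq:exp} we have $\sigma^2=1+\Var(W)$, and the density $p$ of $u(X)$ satisfies
\begin{equation}\label{eq:p}
p(v)=\E\big[e^{W-v};W\leq v\big]\leq1,\qquad p(u(x))=Z^{-1}\rho(x)e^{-u(x)}\quad\text{for a.e.\ }x.
\end{equation}

\begin{lem}\label{lem:var}
We have $V<\infty$ if and only if $\sigma<\infty$. In that case $|\sqrt V-\sigma|\leq5+\log\sigma$.
\end{lem}
\begin{proof}
Let $\zeta:=-\log p(u)\geq0$. By \eqref{eq:p}, $\log(\rho/Z)=u-\zeta$. If $\sigma<\infty$, the Cauchy--Schwarz inequality with weight $1+(v-\pi(u))^2/\sigma^2$ gives
\[
\pi(e^{\zeta/2})=\int\sqrt{p(v)}\,\dd v\leq\sqrt{7\sigma}.
\]
Hence $\pi(\zeta>\log(7\sigma)+y)\leq e^{-y/2}$ and $\Vert\zeta\Vert_{2,\pi}\leq\log(7\sigma)+\sqrt8$, which proves the estimate. Conversely, let $V<\infty$. On $\{\zeta\leq|u|/2\}$ we have $|u|\leq2|\log(\rho/Z)|$. The complement contributes at most $\int v^2e^{-|v|/2}\dd v$ to $\pi(u^2)$.
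\end{proof}

\begin{thm}\label{thm:lower}
Let $P$ be the kernel of a valid scheme, with $c:=\cost(P)<\infty$. If $\sigma=\infty$, then $\gap_\pi(P)=0$. Otherwise
\[
\gap_\pi(P)\leq\frac{2c}{\sigma^2+c},
\]
and in stationarity the correlation of $u(X_1)$ and $u(X_{n+1})$ is at least $(\sigma^2-nc)/(\sigma^2+nc)$ for every $n\in\mathbb N$.
\end{thm}

\begin{rem}
Reversibility is not assumed. The correlation bound also covers lifted chains that carry a level, a direction or a momentum, provided that its stationary conditional law is a fixed function of $\rho(x)$. Indeed, drawing this variable and then making $n$ steps is a valid scheme of cost $nc$. The theorem does not cover methods that exploit the position of the points, such as polar slice sampling.
\end{rem}

The proof perturbs the volumes of the level sets. This moves the target substantially, whereas a single draw hardly notices it. For $a>0$ and $\varepsilon\in\R$ let
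\[
\varphi:=\max\{-a,\min\{u,a\}\},
\]
and let $U_t^\varepsilon$ and $\pi^\varepsilon$ be the probability measures proportional to $e^{\varepsilon\varphi}U_t$ and $e^{\varepsilon\varphi}\pi$. We write $\KL$ for relative entropy.

\begin{lem}\label{lem:tilt}
There is an admissible density $\rho_\varepsilon$ with level-set function $t\mapsto\int_{G(t)}e^{\varepsilon\varphi}\dd x$. Its value at a uniform point of its level set at $t$ has the law of $\rho$ under $U_t^\varepsilon$. Its value at a sample from its target has the law of $\rho$ under $\pi^\varepsilon$. Moreover, for $t<t_{\max}$,
\[
\Var_{U_t^\varepsilon}(\varphi)\leq e^{2a|\varepsilon|},\qquad \KL(U_t\mid U_t^\varepsilon)\leq\tfrac12\varepsilon^2e^{2a|\varepsilon|}.
\]
\end{lem}
\begin{proof}
The stated function is continuous, non-increasing and integrable. Let $\rho_\varepsilon$ be the radial function whose level sets are, up to null sets, the centered balls with these volumes. The image of $\lambda_d$ under $\rho_\varepsilon$ equals the image of $e^{\varepsilon\varphi}\lambda_d$ under $\rho$, which gives both distributional claims.

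Since $\varphi$ is a $1$-Lipschitz function of $u$, \eqref{eq:exp} yields $\Var_{U_t}(\varphi)\leq1$. The first inequality follows from $\dd U_t^\varepsilon/\dd U_t\leq e^{2a|\varepsilon|}$. The relative entropy equals $\log U_t(e^{\varepsilon(\varphi-U_t(\varphi))})$, so the second follows from $e^y\leq1+y+y^2e^{|y|}/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\varepsilon>0$ and let $P_\varepsilon$ be the kernel obtained by running the scheme with $U_t^\varepsilon$ in place of $U_t$. The scheme sees only density values, and $\varphi$ is a function of the density value. Validity for $\rho_\varepsilon$ therefore implies
\begin{equation}\label{eq:inv}
\pi^\varepsilon(P_\varepsilon\varphi)=\pi^\varepsilon(\varphi).
\end{equation}
Let $c(x)$ be the expected number of draws from $x$ in the unperturbed run. Condition on the internal random numbers and apply the chain rule for relative entropy to the first $m$ draws. A draw that is empty or is not made contributes zero. Letting $m\to\infty$ and using data processing gives
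\begin{equation}\label{eq:KL}
\KL\big(P(x,\cdot)\mid P_\varepsilon(x,\cdot)\big)\leq\tfrac12\varepsilon^2e^{2a\varepsilon}c(x).
\end{equation}
For $\theta>0$ apply the inequality $Q(g)\leq\KL(Q\mid Q')+\log Q'(e^g)$ to these two measures and to $g=-\theta\varepsilon(\varphi-P_\varepsilon\varphi(x))$. Bounding the exponential as before, we get
\[
\theta\varepsilon\,(P_\varepsilon\varphi-P\varphi)(x)\leq\tfrac12\varepsilon^2e^{2a\varepsilon}c(x)+\tfrac12\theta^2\varepsilon^2e^{2a\theta\varepsilon}\Var_{P_\varepsilon(x,\cdot)}(\varphi).
\]
We integrate w.r.t.\ $\pi^\varepsilon$, divide by $\varepsilon^2$ and let $\varepsilon\to0$. Take $a$ so large that $\Var_\pi(\varphi)>0$, and put $r:=\Cov_\pi(\varphi,P\varphi)/\Var_\pi(\varphi)$. By \eqref{eq:inv} and $\pi(\varphi-P\varphi)=0$, the left-hand side tends to
\[
\theta\Cov_\pi(\varphi,\varphi-P\varphi)=\theta(1-r)\Var_\pi(\varphi).
\]
By \eqref{eq:KL}, Pinsker's inequality and dominated convergence, the integrated conditional variance tends to $\Var_\pi(\varphi)-\Var_\pi(P\varphi)\leq(1-r^2)\Var_\pi(\varphi)$. Thus
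\[
\big(2\theta(1-r)-\theta^2(1-r^2)\big)\Var_\pi(\varphi)\leq c\qquad\text{for all }\theta>0.
\]
This excludes $r=-1$, and $\theta=1/(1+r)$ yields
\[
\gap_\pi(P)\leq1-r\leq\frac{2c}{\Var_\pi(\varphi)+c}.
\]
Now let $a\to\infty$. For the last claim apply the bound on $r$ to $P^n$, which is the kernel of a valid scheme of cost $nc$.
\end{proof}

\begin{example}\label{ex:gamma}
Let $\rho(x)=\exp(-|x|^{d/k})$ with $k\in\mathbb N$. Then $\ell(t)$ is proportional to $(\log t^{-1})^k$ on $(0,1)$, so $\ell\in\Lambda_k$. The variable $-\log\rho(X)$ is Gamma distributed with shape $k$. Hence $V=k$ and $\sigma^2=k^2\sum_{j\geq k}j^{-2}\geq k+1/2$. Every valid scheme of cost one therefore has gap at most $2/(k+3/2)$.

Simple slice sampling has gap exactly $1/(k+1)$ here. The lower bound is from \cite{NRS}, and $\log\rho+k$ is an eigenfunction with eigenvalue $k/(k+1)$. By Theorem~\ref{thm:sharp} below, it thus needs asymptotically twice the optimal number of draws. The case $d=2k$ is the Gaussian.
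\end{example}

\section{Optimal slice schemes}\label{sec:upper}

In this section $\sigma<\infty$.

\begin{thm}\label{thm:sharp}
For every $\varepsilon>0$ there is a constant $C_\varepsilon$ with the following property. For every admissible $\rho$ there is a valid reversible scheme with
\[
\frac{\cost(P)}{\gap_\pi(P)}\leq\Big(\frac12+\varepsilon\Big)\sigma^2+C_\varepsilon\sigma.
\]
\end{thm}

For the hybrid version let $(H_t)$ be a measurable family of $U_t$-reversible kernels. A \emph{hybrid scheme} is defined like a slice scheme, except that $Y_i$ is obtained by applying $H_{t_i}$ to an earlier point in $G(t_i)$. Its cost counts these applications. It is valid if it stops and preserves the target for all admissible densities and all such families.

\begin{thm}\label{thm:hybrid}
For every admissible $\rho$ there is a valid reversible hybrid scheme such that, whenever $\gap_{U_t}(H_t)\geq\gamma>0$ for all $t<t_{\max}$,
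\[
\frac{\cost(P)}{\gap_\pi(P)}\leq\frac{(\sigma+4)^2}{\gamma}.
\]
For the kernels $H_t=(1-\gamma)I+\gamma U_t$, this ratio is at least $\sigma^2/(2\gamma)$ for every valid hybrid scheme.
\end{thm}

Both schemes enter an auxiliary chain by a slice step, move within it for a while, and leave by another slice step. We develop the common part first. Exact draws correspond to $H_t(x,\cdot)=U_t$ and $\gamma=1$.

\subsection{Auxiliary Markov chains}

For a finite measure $\nu\neq0$ on $\R$ with finite second moment and barycenter $m$, let $\tau_\nu(v):=\int_{(v,\infty)}(z-m)\,\nu(\dd z)$. The next lemma is classical, see \cite{CP}.

\begin{lem}\label{lem:stein}
The function $\tau_\nu$ is non-negative and unimodal. It is at most $\frac12\int|z-m|\,\nu(\dd z)$, and its integral is $\int(z-m)^2\nu(\dd z)$. For Lipschitz continuous $\Phi$,
\[
\min_{c\in\R}\int(\Phi-c)^2\dd\nu\leq\int\tau_\nu(v)\Phi'(v)^2\dd v.
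\]
\end{lem}
\begin{proof}
The function is non-decreasing up to $m$ and non-increasing afterwards, and
\begin{equation}\label{eq:tau}
\tau_\nu(v)=\frac1{\nu(\R)}\iint_{z\leq v<z'}(z'-z)\,\nu(\dd z)\nu(\dd z').
\end{equation}
This gives the first claims. The minimum equals $\nu(\R)^{-1}\iint_{z<z'}(\Phi(z')-\Phi(z))^2\nu(\dd z)\nu(\dd z')$. Now use $(\Phi(z')-\Phi(z))^2\leq(z'-z)\int_z^{z'}\Phi'(v)^2\dd v$ and \eqref{eq:tau}.
\end{proof}

To ensure termination for every density, each auxiliary chain will be attached to a compact range of levels. Choose a strictly increasing sequence of compact intervals $J_0\subset J_1\subset\cdots$ with union $(0,t_{\max})$. Put $I_0:=J_0$, $I_j:=J_j\setminus J_{j-1}$ and $\mu_j:=\P(T\in I_j)$. Assume $\mu_0>1/2$ and define
\[
\vartheta:=2-\frac1{\mu_0},\qquad\alpha_0:=\vartheta\mathbf 1_{I_0},\qquad\alpha_j:=\mathbf 1_{I_j}+\frac{\mu_j}{\mu_0}\mathbf 1_{I_0}\quad(j\geq1).
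\]
These functions sum to one on $(0,t_{\max})$. Let $\tau_j$ be the function $\tau_\nu$ for the measure $\nu=\E[\alpha_j(T);W\in\cdot\,]$. After changing it at one point, we may assume that it vanishes outside the interior of $w(J_j)$. By Lemma~\ref{lem:stein},
\begin{equation}\label{eq:mass}
\int\tau_0\leq\sigma^2,\qquad\sup\tau_0\leq\frac\sigma2,\qquad\eta:=\sum_{j\geq1}\int\tau_j\leq\E\big[(1-\alpha_0(T))(W-\E W)^2\big].
\end{equation}
Enlarging $J_0$ makes $\eta$ and $1-\vartheta$ as small as we wish.

We now describe the scheme as it acts on an arbitrary admissible density $\rho'$. The objects $Z$, $t_{\max}$, $w$, $t(\cdot)$, $\alpha_j$ and $\tau_j$ remain those of $\rho$, and $u$ stands for $w\circ\rho'$. Put
\[
A_j(x):=\frac1Z\int_0^{\rho'(x)}\alpha_j(t)\dd t,\qquad L_j(\dd x,\dd y):=\frac{\dd x}Z\int_0^{\rho'(x)}\alpha_j(t)H_t(x,\dd y)\dd t.
\]
The measure $L_j$ is symmetric and has marginal $A_j(x)\dd x$.

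An \emph{auxiliary move} of type $j$ consists of a weight $\beta_j$ and a Markov kernel $K_j$. The weight $\beta_j(x)\geq0$ is a bounded function of $\rho'(x)$ that vanishes when $\rho'(x)<\min J_j$. The kernel is realized by a scheme, and
\[
\Gamma_j(\dd x,\dd y):=\beta_j(x)\dd x\,K_j(x,\dd y)
\]
is required to be symmetric for every admissible $\rho'$.

\begin{alg}\label{alg:opt}
Given the current state $x$, do the following:
\begin{enumerate}
\item Draw $t$ uniformly in $(0,\rho'(x))$. If $t\geq t_{\max}$, return $x$. Otherwise choose $j$ with probability $\alpha_j(t)$ and draw $y\sim H_t(x,\cdot)$.
\item With probability $\beta_j(y)/(A_j(y)+\beta_j(y))$ replace $y$ by a sample from $K_j(y,\cdot)$ and repeat this step. Otherwise go to step 3.
\item Draw $t$ with density proportional to $\alpha_j$ on $(0,\rho'(y))$ and return a sample from $H_t(y,\cdot)$.
\end{enumerate}
\end{alg}

\begin{lem}\label{lem:net}
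Algorithm~\ref{alg:opt} is valid and reversible. For $\rho'=\rho$, a stationary transition contains on average at most $\int\beta_j\dd x$ auxiliary moves of type $j$. Moreover, for every bounded $f$ there are bounded functions $g_j$ such that $\langle f,(I-P)f\rangle_\pi=\sum_j\mathcal E_j$, where
\[
\mathcal E_j:=\int(f(x)-g_j(y))^2L_j(\dd x,\dd y)+\frac12\int(g_j(x)-g_j(y))^2\,\Gamma_j(\dd x,\dd y).
\]
\end{lem}
\begin{proof}
Fix $j$ and take two copies of the state space. Consider the reversible chain whose stationary flow is $L_j$ between the copies, in each direction, and $\Gamma_j$ within the second copy. Its invariant measure is $A_j\dd x$ on the first copy and $(A_j+\beta_j)\dd x$ on the second. This measure is finite, because $A_j$ and $\beta_j$ are bounded by multiples of $\rho'$.

Start the algorithm from the measure $Z^{-1}\rho'\dd x$. Its runs with label $j$ are exactly the excursions of this chain from the first copy, started from $A_j\dd x$. By invariance and induction on $n$, their occupation measure on the second copy up to time $n$ is at most $(A_j+\beta_j)\dd x$. This proves termination and the bound on the number of moves. Reversing the excursions proves reversibility.

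Let $\rho'=\rho$. Let $g_j(y)$ be the expected value of $f$ at the output when step 2 starts at $y$ with label $j$, counting zero if there is no output. The function equal to $f$ on the first copy and to $g_j$ on the second is harmonic on the second copy. Its Dirichlet form $\mathcal E_j$ therefore equals $\int f(x)(f(x)-g_j(y))L_j(\dd x,\dd y)$. Summing over $j$ gives $\langle f,(I-P)f\rangle_\pi$.
\end{proof}

\begin{lem}\label{lem:gap}
Let $\rho'=\rho$ and $\gap_{U_t}(H_t)\geq\gamma$ for all $t<t_{\max}$. Suppose that for each $j$ there are a constant $B_j$ and a probability density $k_j$ on $(0,\infty)$ such that, for every bounded $g$, the function $\Phi(v):=\int_0^\infty k_j(z)\bar g(v+z)\dd z$ is Lipschitz continuous and
\begin{equation}\label{eq:hyp}
\int\tau_j(v)\Phi'(v)^2\dd v\leq\frac{B_j}{2\gamma}\int(g(x)-g(y))^2\,\Gamma_j(\dd x,\dd y).
\end{equation}
Put $C_j:=B_j+\int_0^\infty k_j(z)^2e^z\dd z$. Then for all $f\in L_2(\pi)$,
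\[
\Var_\pi(f)\leq\frac1\gamma\max\Big\{\frac{C_0}\vartheta,\ 2\sup_{j\geq1}C_j\Big\}\langle f,(I-P)f\rangle_\pi.
\]
\end{lem}
\begin{proof}
It suffices to treat bounded $f$. Put $\mathcal V_j:=\min_c\E[\alpha_j(T)(f(X)-c)^2]$. Let $m_j$ and $s_j^2$ be the mean and variance of $f(X)$ given $T\in I_j$. Then $\mathcal V_0=\vartheta\mu_0s_0^2$ and, for $j\geq1$,
\[
\mathcal V_j=\mu_j\big(s_j^2+s_0^2+\tfrac12(m_j-m_0)^2\big).
\]
Consequently
\begin{equation}\label{eq:split}
\Var_\pi(f)\leq\E(f(X)-m_0)^2\leq\frac{\mathcal V_0}\vartheta+2\sum_{j\geq1}\mathcal V_j.
\end{equation}

Fix $j$ and take $g=g_j$. For $Y\sim U_t$ and $E:=u(Y)-w(t)$, we have by \eqref{eq:exp}
\[
f(x)-\Phi(w(t))=\E\big[k_j(E)e^E(f(x)-g(Y))\big].
\]
The square of this is at most $(C_j-B_j)\int(f(x)-g(y))^2U_t(\dd y)$. Further, $2\Cov_{U_t}(f,H_tg)\leq(1-\gamma)(\Var_{U_t}f+\Var_{U_t}g)$, so expanding the squares shows
\begin{equation}\label{eq:comp}
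\gamma\iint(f(x)-g(y))^2U_t(\dd x)U_t(\dd y)\leq\iint(f(x)-g(y))^2U_t(\dd x)H_t(x,\dd y).
\end{equation}
Integrating over $t$ gives
\[
\E\big[\alpha_j(T)(f(X)-\Phi(W))^2\big]\leq\frac{C_j-B_j}\gamma\int(f(x)-g(y))^2L_j(\dd x,\dd y).
\]
By Lemma~\ref{lem:stein}, $\min_c\E[\alpha_j(T)(\Phi(W)-c)^2]$ is at most the right-hand side of \eqref{eq:hyp}. The triangle and Cauchy--Schwarz inequalities now yield $\mathcal V_j\leq C_j\mathcal E_j/\gamma$. Insert this into \eqref{eq:split} and use Lemma~\ref{lem:net}.
\end{proof}

The lazy kernel $(I+P)/2$ is positive and has half the cost and half the Dirichlet form of $P$. Its ratio of cost to gap is thus at most $\cost(P)$ times the constant in Lemma~\ref{lem:gap}. We use the lazy kernel in both theorems.

\subsection{Hybrid slice sampling}

\begin{proof}[Proof of Theorem~\ref{thm:hybrid}]
Let $\kappa_0:=1/\sigma$ and $\kappa_j:=1$ for $j\geq1$, and set
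\[
\beta_j(x):=\kappa_j\int_{-\infty}^{u(x)}\tau_j(v)e^v\dd v.
\]
The kernel $K_j$ chooses $v<u(x)$ with density proportional to $\tau_j(v)e^v$ and applies $H_{t(v)}$. Reversibility of the $H_t$ makes $\Gamma_j$ symmetric, so this is an auxiliary move. For $\rho'=\rho$ we have
\[
\Gamma_j(\dd x,\dd y)=\kappa_j\int\tau_j(v)\,U_{t(v)}(\dd x)H_{t(v)}(x,\dd y)\,\dd v.
\]
Lemma~\ref{lem:net} and \eqref{eq:mass} give $\cost(P)\leq2+\sigma+\eta$.

Take $k_j(z)=ze^{-z}$, for which $\int_0^\infty k_j(z)^2e^z\dd z=2$. Then
\[
\Phi'(v)=\int_0^\infty(z-1)e^{-z}\bar g(v+z)\dd z=\Cov_{U_{t(v)}}(u,g),
\]
so $\Phi'(v)^2\leq\Var_{U_{t(v)}}(g)$. By \eqref{eq:comp} with $f=g$, condition \eqref{eq:hyp} holds with $B_j=1/\kappa_j$. Hence $C_0=\sigma+2$ and $C_j=3$ for $j\geq1$. The ratio of cost to gap is at most
\[
\gamma^{-1}\max\{(\sigma+2)/\vartheta,\,6\}\,(\sigma+2+\eta).
\]
Since $\sigma\geq1$ and $(\sigma+5)(\sigma+2)<(\sigma+4)^2$, the claim follows for large $J_0$.

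For the converse, simulate $(1-\gamma)I+\gamma U_t$ by tossing a coin before each draw. This turns a valid hybrid scheme of cost $c$ into a valid slice scheme of cost $\gamma c$, to which Theorem~\ref{thm:lower} applies.
\end{proof}

\subsection{Antithetic moves}

An ordinary slice step in the depth coordinate goes down and up by independent exponential amounts, which gives variance $2$ per draw. To match Theorem~\ref{thm:lower} we need variance close to $4$. We obtain it by making each block of downward steps antithetic to the preceding block of upward steps.

Let $m\in\mathbb N$ and let $F_m$ be the Gamma distribution function with shape $m$. Put $\chi(s):=F_m^{-1}(1-F_m(s))$ and
\[
\Theta(b):=\frac{\chi(|b|_1)}{|b|_1}\,b,\qquad b\in(0,\infty)^m,
\]
where $|b|_1$ is the sum of the coordinates. The map $\Theta$ is a smooth involution and commutes with permutations of the coordinates. It preserves $e^{-|b|_1}\dd b$, because under this law $|b|_1$ is independent of $b/|b|_1$ and has distribution function $F_m$. Its Jacobian therefore has absolute value $\exp(|\Theta(b)|_1-|b|_1)$.

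Fix $D>0$ and put $K:=m^2$ and $w_-:=w(\min J_0)$. We split vectors $a,b\in(0,\infty)^K$ into consecutive blocks $a^{(1)},\dots,a^{(m)}$ and $b^{(1)},\dots,b^{(m)}$ of length $m$.

\begin{alg}\label{alg:anti}
Given $y_0$ with $u(y_0)<\infty$, let $a^{(1)}$ consist of independent standard exponential variables. For $i=1,\dots,K$:
\begin{enumerate}
\item Set $v_i:=u(y_{i-1})-a_i$, draw $y_i\sim U_{t(v_i)}$ and set $b_i:=u(y_i)-v_i$.
\item If this completes a block $b^{(j)}$ with $j<m$, set $a^{(j+1)}:=\Theta(b^{(j)})$.
\end{enumerate}
Abort as soon as some $v_i\leq w_-$, a draw is empty, or two of the numbers $u(y_0),v_1,u(y_1),v_2,\dots$ differ by more than $D$. Otherwise return $y_K$.
\end{alg}

Let $M$ be the sub-Markov kernel of the completed runs.

\begin{lem}\label{lem:sym}
For every admissible $\rho'$ the measure $e^{u(x)}\dd x\,M(x,\dd y)$ on $\{u<\infty\}^2$ is symmetric.
\end{lem}
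\begin{proof}
Write $u_i:=u(y_i)$ and let $\ell_{\rho'}$ be the level-set function of $\rho'$. On completed runs, the measure of the whole path is
\begin{equation}\label{eq:path}
\exp\big(u_0-|a^{(1)}|_1\big)\,\dd a^{(1)}\ \frac{\dd y_0\cdots\dd y_K}{\prod_{i=1}^K\ell_{\rho'}(t(v_i))}.
\end{equation}
Reverse the order of the points and of the $v_i$. This exchanges $a$ and $b$ and reverses their order. The properties of $\Theta$ and the symmetry of the abort rules show that the result is again a completed run. The fraction in \eqref{eq:path} is unchanged.

For fixed $y_0,\dots,y_K$ we have $b_i=a_i+u_i-u_{i-1}$. So the map $a^{(1)}\mapsto b^{(m)}$ is a composition of translations and $m-1$ applications of $\Theta$. The logarithm of its absolute Jacobian is
\[
\sum_{j<m}\big(|a^{(j+1)}|_1-|b^{(j)}|_1\big)=u_0-u_K+|b^{(m)}|_1-|a^{(1)}|_1.
\]
Hence $\exp(u_K-|b^{(m)}|_1)\dd b^{(m)}=\exp(u_0-|a^{(1)}|_1)\dd a^{(1)}$, and \eqref{eq:path} is invariant under reversal.
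\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Let $\rho'=\rho$ and $u(y_0)>w_-+D$. Then a run is aborted exactly when the rule involving $D$ applies. By \eqref{eq:exp} we may generate the $b_i$ in advance as independent standard exponential variables. The total increment $\xi:=\sum_i(b_i-a_i)$ has the form
\[
\xi=\sum_{j=1}^{m-1}\big(S_j-\chi(S_j)\big)+S_m-S_0,
\]
with independent $S_j\sim F_m$. The central limit theorem gives convergence of the standardized quantiles of $F_m$. So by Fatou's lemma
\[
\liminf_{m\to\infty}\frac{\E(S_1-\chi(S_1))^2}m=\liminf_{m\to\infty}\int_0^1\frac{(F_m^{-1}(r)-F_m^{-1}(1-r))^2}m\,\dd r\geq4.
\]
Let $q(\dd z):=\P(\xi\in\dd z,\text{ no abort})$ and $s^2:=\int z^2q(\dd z)$. The measure $q$ depends only on $m$ and $D$ and is supported in $[-D,D]$. It is symmetric, since reversal preserves the law of $(a,b)$ and changes the sign of $\xi$. Choosing first $m$ and then $D$ large, depending only on $\varepsilon$, we achieve
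\begin{equation}\label{eq:four}
2K/s^2<\tfrac12+\varepsilon.
\end{equation}

For $j\geq1$ keep the auxiliary moves from the proof of Theorem~\ref{thm:hybrid}, with exact draws. For $j=0$ put
\[
\tau^*(v):=\sup_{|z|\leq D}\tau_0(v+z),\qquad\beta_0(x):=\sigma^{-1}\tau^*(u(x)-D)e^{u(x)},
\]
with $\beta_0(x)=0$ if $u(x)=\infty$. This weight is bounded and vanishes unless $u(x)>w_-$. The kernel $K_0$ runs Algorithm~\ref{alg:anti} from $x$ and accepts the end point $y$ of a completed run with probability
\[
\frac{\tau_0(u(x)-D)+\tau_0(u(y)-D)}{2\tau^*(u(x)-D)}.
\]
In all other cases it stays at $x$. By Lemma~\ref{lem:sym} this is an auxiliary move. Unimodality gives $\int\tau^*\leq\int\tau_0+2D\sup\tau_0$. Therefore Lemma~\ref{lem:net} and \eqref{eq:mass} yield
\begin{equation}\label{eq:cost}
\cost(P)\leq2+\eta+K(\sigma+D).
\end{equation}

It remains to verify \eqref{eq:hyp}. Take the shifted zero-bias density
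\[
k_0(z):=s^{-2}\int_{(z-D,\infty)}z'\,q(\dd z').
\]
Since $q$ is symmetric, $k_0$ is a bounded probability density on $[0,2D]$. If $\Psi$ is a primitive of $\bar g$, then Fubini's theorem gives $\Phi(v)=s^{-2}\int z\Psi(v+D+z)q(\dd z)$. So $\Phi$ is Lipschitz continuous, and for almost every $v$
\[
\Phi'(v)=s^{-2}\int z\,\big(\bar g(v+D+z)-\bar g(v+D)\big)\,q(\dd z).
\]
Using in turn Lemma~\ref{lem:sym}, Jensen's inequality conditionally on the depths, and the Cauchy--Schwarz inequality, we obtain
\begin{align*}
\int(g(x)-g(y))^2\,\Gamma_0(\dd x,\dd y)&=\frac1\sigma\int\tau_0(u(x)-D)e^{u(x)}\int(g(x)-g(y))^2M(x,\dd y)\,\dd x\\
&\geq\frac1\sigma\int\tau_0(v)\int\big(\bar g(v+D+z)-\bar g(v+D)\big)^2q(\dd z)\,\dd v\\
&\geq\frac{s^2}\sigma\int\tau_0(v)\Phi'(v)^2\dd v.
\end{align*}
The second line uses that $\tau_0(u(x)-D)>0$ implies $u(x)>w_-+D$. Thus \eqref{eq:hyp} holds with $B_0=2\sigma/s^2$, and $C_0=2\sigma/s^2+C$ with $C$ depending only on $\varepsilon$. By Lemma~\ref{lem:gap} and \eqref{eq:cost}, the ratio of cost to gap is at most
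\[
\vartheta^{-1}\big(2\sigma/s^2+C+6\big)\big(K\sigma+KD+2+\eta\big).
\]
For large $J_0$ the theorem follows from \eqref{eq:four} and $\sigma\geq1$.
\end{proof}

\subsection{Examples}

The Dirichlet form of $U_\rho$ at the indicator of $G(t)$ is at most $\E[U_T(G(t));T<t]=t\ell(t)/Z$. Hence
\begin{equation}\label{eq:cond}
\gap_\pi(U_\rho)\leq\frac{t\,\ell(t)}{Z\,\pi(G(t))\,(1-\pi(G(t)))}.
\end{equation}

\begin{example}
Let $\rho$ be the density of $\frac12N(0,I_d)+\frac12N(0,4I_d)$, and let $G(t)$ be the ball of radius $\sqrt{2d}$. Then $\pi(G(t))\to1/2$ as $d\to\infty$. The volume of this ball is at most the reciprocal of the $N(0,2I_d)$ density on its boundary, which gives $t\ell(t)\leq(\sqrt e/2)^{d/2}$. By \eqref{eq:cond}, simple slice sampling needs exponentially many draws per relaxation time.

Under the two components, $d^{-1}\log\rho(X)$ converges in $L_2$ to constants that differ by $\log2$. So $V\sim(d\log2)^2/4$, and the optimal number of draws is $\comp(\rho)\sim(d\log2)^2/8$.
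\end{example}

\begin{example}
Let $\rho(x)=(1+|x|)^{-1}(\log(e+|x|))^{-5}$ on $\R$. For $G(t)=[-r,r]$ the bound \eqref{eq:cond} is of order $1/\log r$, so $U_\rho$ has no spectral gap. Since $V<\infty$, Algorithm~\ref{alg:opt} has one at finite cost.
\end{example}

\section{Integration error}\label{sec:int}

An \emph{estimator with budget $n$} chooses at most $n$ levels adaptively, observes $\rho(Y_i)$ and $f(Y_i)$ for the corresponding draws, and returns a number $S_n(\rho,f)$. No invariance or unbiasedness is required. Put
\[
e_n(\rho,f)^2:=\E|S_n(\rho,f)-\pi(f)|^2.
\]

\begin{thm}\label{thm:int}
\begin{enumerate}
\item[(i)] There is a sequence of estimators such that, for every admissible $\rho$ with $\sigma<\infty$ and every bounded measurable $f$,
\[
\limsup_{n\to\infty}n\,e_n(\rho,f)^2\leq(\sigma+1)^2\Var_\pi(f).
\]
\item[(ii)] Let $\rho$ be admissible and $0<s<\sigma$. In Lemma~\ref{lem:tilt} take $a$ so large that $\Var_\pi(\varphi)\geq s^2$, and put $f_\varepsilon:=\max\{-a,\min\{w\circ\rho_\varepsilon,a\}\}$. Then every sequence of estimators satisfies, for every $\delta>0$,
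\[
\liminf_{n\to\infty}\ \sup_{|\varepsilon|\leq\delta}n\,e_n(\rho_\varepsilon,f_\varepsilon)^2\geq s^2\Var_\pi(\varphi).
\]
\end{enumerate}
\end{thm}

In (ii) the level-set function of $\rho_\varepsilon$ is within a factor $e^{a\delta}$ of $\ell$, and the variance of $f_\varepsilon$ under its target tends to $\Var_\pi(\varphi)$ as $\varepsilon\to0$.

For (i) we use nested sampling. A \emph{thread} started at level $t$ is a sequence $Y_1\sim U_t$, $Y_{i+1}\sim U_{\rho(Y_i)}$. By \eqref{eq:exp} its depths form a unit rate Poisson process on $(w(t),\infty)$. We stop it at level $t'$ by discarding its first point with value at least $t'$.

Let $0<t_-<t_+<t_{\max}$ and let $N$ be a positive integer-valued step function on $[t_-,t_+)$. Write $N$ as a sum of indicators of intervals, as many as its total upward variation counted from zero, and run one thread over each interval. We regard $N$ also as a function of the point or of its depth; the latter is well defined except at countably many depths. The retained points form a marked Poisson process with depth intensity $N(v)\dd v$. The number of draws is the number of retained points plus the number of threads. Define
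\[
\Sigma(f):=\frac{\ell(t_-)}Z\sum_y\frac{\rho(y)f(y)}{N(y)}\prod_{y'\colon\rho(y')<\rho(y)}\Big(1-\frac1{N(y')}\Big),
\]
where $y$ and $y'$ range over the retained points. The unknown prefactor cancels in $\Sigma(f)/\Sigma(1)$. Let $\tau$ be the function $\tau_\nu$ for the law $\nu$ of $W$, and note that $\int(p+\tau)\dd v=\sigma^2$.

\begin{lem}\label{lem:ns}
Let $f$ be bounded with $\pi(f)=0$, and let it vanish outside $\{t_-\leq\rho<t_+\}$. If $N\geq\lambda(p+\tau)$ almost everywhere on $[w(t_-),w(t_+)]$, then
\[
\E\,\Sigma(f)^2\leq\frac{\Var_\pi(f)}\lambda\exp\Big(\int_{w(t_-)}^{w(t_+)}\frac{\dd v}{N(v)}\Big).
\]
\end{lem}
\begin{proof}
The process $Q_v:=e^{v-w(t_-)}\prod_{u(y)\leq v}(1-1/N(y))$ is a martingale with $\E Q_v^2=\exp(\int_{w(t_-)}^v\dd z/N(z))$. Put $h(v):=\E[f(X);u(X)>v]$, so that $h'=-p\bar f$. Then
\[
\sum_{u(y)\leq v}Q_{u(y)-}\frac{p(u(y))f(y)}{N(y)}+Q_vh(v)
\]
is a martingale as well. It starts at zero and, by \eqref{eq:p}, ends at $\Sigma(f)$. Its jump at a point $y$ of depth $v$ is $Q_{v-}(p(v)f(y)-h(v))/N(v)$. By the isometry for compensated Poisson integrals it suffices to show
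\begin{equation}\label{eq:key}
\int\frac{\overline{(p(v)f-h(v))^2}(v)}{p(v)+\tau(v)}\,\dd v\leq\Var_\pi(f).
\end{equation}

Let $F(v):=\int_0^\infty\bar f(v+z)e^{-z}\dd z$, so that $F(W)=\E[f(X)\mid T]$. Distinguishing $W\leq v$ from $W>v$ gives $h=pF+h_1$ with $h_1(v):=\E[F(W);W>v]$. By the Cauchy--Schwarz inequality the left-hand side of \eqref{eq:key} is at most
\begin{equation}\label{eq:two}
\int p(v)\,\overline{(f-F(v))^2}(v)\,\dd v+\int\frac{h_1(v)^2}{\tau(v)}\dd v.
\end{equation}
Here $0/0:=0$; note that $h_1$ vanishes wherever $\tau$ does.

The function $v\mapsto e^{-v}\Var_{U_{t(v)}}(f)$ tends to zero at infinity and has derivative $-e^{-v}\,\overline{(f-F(v))^2}(v)$ almost everywhere, compare \cite{EJ}. With \eqref{eq:p} this shows that the first term of \eqref{eq:two} equals $\E\Var(f(X)\mid T)$. For Lipschitz continuous $\Phi$, Lemma~\ref{lem:stein} gives
\[
\int h_1\Phi'\dd v=\Cov(F(W),\Phi(W))\leq\Big(\Var(F(W))\int\tau\Phi'^2\dd v\Big)^{1/2}.
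\]
Take $\Phi'=h_1/\tau$ on $\{|h_1|<r\tau\}$ and zero elsewhere, and let $r\to\infty$. It follows that the second term of \eqref{eq:two} is at most $\Var(F(W))$. The two bounds add up to $\Var_\pi(f)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:int}]
\emph{(i) The estimator.} Put $R:=n^{1/4}$, $t_-:=e^{-R}$, $N_0:=\lceil n^{2/3}\rceil$ and $k:=\lceil4RN_0\rceil$. In a pilot run, start $N_0$ threads at $t_-$ and list their $k$ lowest points, always advancing the lowest thread. This takes at most $N_0+k=o(n)$ draws. Let $t_+$ be the largest listed value, and let $N_0\hat w(t)$ be the number of listed values not exceeding $t$.

Let $\hat\mu$ be the probability density on $[t_-,t_+]$ proportional to $e^{-\hat w}$. Let $\hat m$ and $\hat\sigma^2-1$ be the mean and variance of $\hat w$ under $\hat\mu$. Set
\[
\hat p(t):=(t-t_-)\hat\mu(t),\qquad\hat\tau(t):=\int_t^{t_+}(\hat w(r)-\hat m)\hat\mu(r)\dd r,\qquad\lambda:=\frac n{(\hat\sigma+1)^2},
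\]
\[
N:=\lceil\lambda\hat p\rceil+\lceil\lambda\hat\tau\rceil+\lceil\lambda/(4R)\rceil.
\]
Run new threads according to $N$ and return $\Sigma(f)/\Sigma(1)$. Return zero if a draw is empty, the budget is exhausted, or the ratio is undefined. The output is bounded by $\sup|f|$, so events of probability $o(1/n)$ may be ignored.

\emph{Accuracy of the pilot.} For large $n$ we have $t_-<t_{\max}$. By Bernstein's maximal inequality for a Poisson process, with probability $1-o(1/n)$,
\begin{equation}\label{eq:pilot}
\sup_{t_-\leq t\leq t_+}|\hat w(t)-w(t)+w(t_-)|\leq n^{-1/6}.
\end{equation}
We condition on such a pilot. All estimates below are uniform over these pilots. We have $w(t_+)-w(t_-)=4R+o(1)$. Since $t_-\ell(t_-)\leq Z$, it follows that $w(t_+)\geq2R$ for large $n$. Both $\log T$ and $u(X)$ are square integrable by Lemma~\ref{lem:var}, so
\begin{equation}\label{eq:tail}
\P(T<t_-)+\P(\rho(X)\geq t_+)=o(R^{-2})=o(n^{-1/2}).
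\end{equation}
By \eqref{eq:pilot} and \eqref{eq:tail}, $\hat\mu=(1+o(1))\ell/Z$ uniformly on $[t_-,t_+]$, and $\hat\sigma\to\sigma$. We claim that, uniformly for almost all $v=w(t)$ with $t\in[t_-,t_+]$,
\begin{equation}\label{eq:design}
\hat p(t)+\hat\tau(t)=(1+o(1))(p(v)+\tau(v))+o(1/R).
\end{equation}
For $\hat p$ use \eqref{eq:p} and $t_-\ell(t)/Z\leq\P(T<t_-)$. For $\hat\tau$ use the double integral \eqref{eq:tau}, and let $W'$ be an independent copy of $W$. Restricting both levels to $[t_-,t_+]$ changes $\tau(v)$ by $o(1/R)$, by the Cauchy--Schwarz inequality and \eqref{eq:tail}. Replacing differences of $w$ by differences of $\hat w$ changes it by at most
\[
2n^{-1/6}\,\P(W\leq v<W')\leq2n^{-1/6}\big(e\,p(v)+\tau(v)\big),
\]
where we distinguished $W\geq v-1$ from $W<v-1$. Replacing $\ell/Z$ by $\hat\mu$ then gives a factor $1+o(1)$. This proves \eqref{eq:design}.

\emph{Budget.} By \eqref{eq:design} the Poisson number of retained points has mean $\lambda(\sigma^2+1+o(1))$. The function $\hat p$ has upward variation one and at most $k+1$ monotone pieces. The function $\hat\tau$ is unimodal and at most $\hat\sigma/2$. So there are at most $\lambda(1+\sigma/2+o(1))$ threads. Since $\sigma^2+\sigma/2+2<(\sigma+1)^2$, the budget is exhausted with probability $o(1/n)$.

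\emph{Error.} Let $G_n:=\{t_-\leq\rho<t_+\}$, let $c_n$ be the conditional mean of $f$ on $G_n$ under $\pi$, and put $f_n:=(f-c_n)\mathbf 1_{G_n}$. Then $\Var_\pi(f_n)\leq\Var_\pi(f)$, and by \eqref{eq:tail}
\[
\frac{\Sigma(f)}{\Sigma(1)}-\pi(f)=\frac{\Sigma(f_n)}{\Sigma(1)}+o(n^{-1/2}).
\]
By \eqref{eq:design} we have $N\geq(1-o(1))\lambda(p+\tau)$. Also $N\geq\lambda/(4R)$, so $\int\dd v/N=O(n^{-1/2})$. Lemma~\ref{lem:ns} gives
\[
n\,\E\,\Sigma(f_n)^2\leq(1+o(1))(\sigma+1)^2\Var_\pi(f).
\]
Finally, $\Sigma(1)\geq(\inf_vQ_v)\sum_yp(u(y))/N(y)$. Both $\log Q_v$ and the last sum are compensated Poisson integrals plus their means, which are $o(1)$ and $1-o(1)$, respectively. Their jumps and variances are $O(n^{-1/2})$. Bernstein's maximal inequality shows $\P(\Sigma(1)<1-\delta)=o(1/n)$ for every fixed $\delta>0$. This proves (i).

\emph{(ii)} By Lemma~\ref{lem:tilt} the observations can be generated with $U_t^\varepsilon$. The quantity to be estimated is $\theta(\varepsilon):=\pi^\varepsilon(\varphi)$, and $\theta'(\varepsilon)=\Var_{\pi^\varepsilon}(\varphi)$. The likelihood ratio relative to $\varepsilon=0$ is the product of $e^{\varepsilon\varphi(Y_i)}/U_{t_i}(e^{\varepsilon\varphi})$ over the non-empty draws. It is smooth in $\varepsilon$, and its score is a sum of at most $n$ bounded martingale differences. By Lemma~\ref{lem:tilt} the Fisher information satisfies $\mathcal I(\varepsilon)\leq ne^{2a\delta}$ for $|\varepsilon|\leq\delta$.

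Take a smooth prior density on $[-\delta,\delta]$ that vanishes at the end points and has finite Fisher information $\mathcal I_\delta$. The van Trees inequality \cite{GL} states that the Bayes mean squared error is at least $(\E\theta')^2/(\E\mathcal I+\mathcal I_\delta)$, with expectations under the prior. Therefore
\[
\liminf_{n\to\infty}\sup_{|\varepsilon|\leq\delta}n\,e_n(\rho_\varepsilon,f_\varepsilon)^2\geq e^{-2a\delta}\inf_{|\varepsilon|\leq\delta}\Var_{\pi^\varepsilon}(\varphi)^2.
\]
The left-hand side is non-decreasing in $\delta$. As $\delta\to0$ the right-hand side tends to $\Var_\pi(\varphi)^2\geq s^2\Var_\pi(\varphi)$.
\end{proof}

\end{document}
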